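\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\IB}{\mathrm{IB}}
\newcommand{\GB}{\mathrm{G}}
\newcommand{\LG}{\mathrm{LG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Local Gaussian Lower Bound that Approaches\\ the Information Bottleneck Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Information Bottleneck (IB) curve describes how much information about a target $Y$ can survive the compression of an observation $X$. Painsky and Tishby bounded this curve from below by Gaussianizing $X$ and $Y$ separately and applying the closed form Gaussian IB solution to the resulting covariance. Their bound is limited by non-linear canonical correlations, and it may miss essentially all of the information. In this work we localize it: we cluster $X$, pay the entropy of the cluster label, and Gaussianize within each cluster. The new bound is never smaller than the original one, and depends only on the cluster probabilities and on second moments. On long i.i.d.\ blocks it converges to the IB curve, for every joint distribution and every rate. For $Y=f(X)+Z$ with Gaussian noise no blocks are needed: whatever the dimension, the function $f$ and the law of $X$, the bound is within $O((1+I(X;Y))^{2/3})$ of the entire curve. We prove that the exponent $2/3$ is optimal. Over such models with mutual information at most $I$, the worst-case gap therefore drops from $I-o(1)$ to $\Theta(I^{2/3})$.
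\end{abstract}

\section{Introduction}

A useful summary of data should be short, and should still predict the quantity we care about. The Information Bottleneck of \citet{tishby1999} measures both requirements by mutual information. For an observation $X$ and a target $Y$, the best trade-off is the \emph{IB curve}
\begin{equation}\label{eq:ib}
\IB(R)=\sup\{I(T;Y):\ T-X-Y,\ I(T;X)\le R\},
\end{equation}
where $T-X-Y$ means that the representation $T$ is a randomized function of $X$.

This curve is rarely available explicitly. For jointly Gaussian variables it is an elementary function of the canonical correlations, known as the Gaussian IB (GIB) solution \citep{chechik2005}. \citet{painsky2018} showed how to use this solution for other distributions. If $U=\phi(X)$ and $V=\psi(Y)$ are each normally distributed, then the GIB curve computed from their covariance lies below \eqref{eq:ib}. We write $\GB(R)$ for the best bound obtained in this way. They also showed that it is limited by the non-linear canonical correlations of $X$ and $Y$. Consequently, a single Gaussian embedding cannot in general move all the information into second moments.

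Here we show that \emph{conditional} second moments can do much more. We assign a cluster label $S$ to $X$, Gaussianize both variables inside each cluster, and apply the GIB there. The label is charged its full entropy and receives no credit for what it reveals about $Y$. All the certified relevance therefore comes from covariance matrices. The resulting \emph{local Gaussian bound} satisfies
\[
\GB(R)\le \LG(R)\le \IB(R),
\]
and we prove three results on its tightness.
\begin{enumerate}
\item For every joint distribution and every rate, the bound on i.i.d.\ blocks converges, per sample, to $\IB(R)$ (Theorem~\ref{thm:blocks}).
\item If $Y=f(X)+Z$ with independent Gaussian noise, then without any blocks
\[
\sup_{R\ge0}\,\bigl[\IB(R)-\LG(R)\bigr]\le C\,\bigl(1+I(X;Y)\bigr)^{2/3},
\]
where $C$ is a universal constant (Theorem~\ref{thm:gauss}). This is our main result.
\item The exponent $2/3$ cannot be lowered. On the models that show this, $I(X;Y)$ tends to infinity while $\sup_R\GB(R)$ tends to zero, with or without blocks (Theorem~\ref{thm:sharp}).
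\end{enumerate}

Section~\ref{sec:related} reviews earlier bounds and the tools we borrow. Section~\ref{sec:form} defines the local bound. Section~\ref{sec:general} treats arbitrary distributions and Section~\ref{sec:gauss} treats Gaussian noise. Section~\ref{sec:sharp} proves the matching converse.

\section{Related work}\label{sec:related}

\citet{chechik2005} solve the IB problem for a Gaussian pair with canonical correlations $\rho_1,\dots,\rho_k$. In terms of
\begin{equation}\label{eq:g}
g(\rho,r)=-\tfrac12\log\bigl(1-\rho^2+\rho^2e^{-2r}\bigr),
\end{equation}
their curve is the maximum of $\sum_i g(\rho_i,r_i)$ over rates $r_i\ge0$ with $\sum_i r_i\le R$. \citet{rey2012} extend the solution to Gaussian copulas.

The closest work is that of \citet{painsky2018}, described above, which builds on a mutual information bound of \citet{cardoso2003}. It applies to every distribution, but it does not guarantee that any part of the curve is recovered. Fitting separate canonical correlation models to clusters is a familiar idea in data analysis \citep{fern2005}. We are not aware of an earlier analysis of it as a bound on \eqref{eq:ib}.

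Variational methods \citep{chalk2016,alemi2017,kolchinsky2019} bound the IB objective through an expected log-likelihood, and normalizing flows make such bounds on mutual information more flexible \citep{dahlke2025}. They become exact when the variational family contains the true conditional laws. Our question is how much can be certified while keeping the Gaussian formula \eqref{eq:g}.

Our construction comes from common randomness and secret key generation \citep{maurer1993,ahlswede1993,ahlswede1998}; see \citet{sudan2020} for a survey. There, a description of $X$ is split into a public bin and a key which the holder of $Y$ can recover. We use the bin as a cluster label and turn the key into a Gaussian vector. The hashing estimate is a form of the leftover hash lemma \citep{impagliazzo1989}, and sorting outcomes by probability is the spectrum slicing of \citet{han2003}. Theorem~\ref{thm:blocks} is an adaptation of these ideas. The dimension-free guarantee also uses the convexity of Gaussian rearrangements \citep{ehrhard1983}, whose role in concentration was developed by \citet{paouris2018} and \citet{valettas2019}.

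\section{Problem formulation}\label{sec:form}

Random variables take values in Polish spaces and logarithms are natural. We write $x_+=\max\{x,0\}$, and $\gamma$ for the standard normal law or its density. The letters $C,C_1$ denote universal constants, and $C$ may change from line to line.

The IB curve is non-decreasing, concave by time sharing, and at most $\min\{R,I(X;Y)\}$. Hence
\begin{equation}\label{eq:concave}
\IB(\theta R)\ge\theta\,\IB(R)\quad(0\le\theta\le1),\qquad \IB(R+u)\le \IB(R)+u\quad(u\ge0).
\end{equation}
For $n$ independent copies of the pair, the curve at rate $nR$ equals $n\,\IB(R)$ \citep{witsenhausenwyner1975}. We need only the upper bound. It follows from concavity, since $I(T;X^n)=\sum_jI(T,X^{j-1};X_j)$ and $I(T;Y^n)\le\sum_jI(T,X^{j-1};Y_j)$.

\subsection{Problem statement}

A \emph{local Gaussian embedding} consists of a countably valued label $S$, finite dimensions $k(s)\ge0$, and vectors $U,V\in\R^{k(S)}$ such that:
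\begin{enumerate}
\item the joint law factors as $P_{XY}\,P_{SU|X}\,P_{V|YS}$;
\item given $S=s$, each of $U$ and $V$ is standard normal. They need not be jointly normal.
\end{enumerate}
Thus $U=\phi_S(X)$ and $V=\psi_S(Y)$, where the maps may be randomized. Randomization is already needed in \citet{painsky2018} to Gaussianize variables with atoms.

Let $\rho_i(s)$ be the singular values of $\E[UV^{\top}|S=s]$. For rates $r_i(s)\ge0$, define
\begin{equation}\label{eq:costvalue}
\text{cost}=H(S)+\E\sum_{i=1}^{k(S)}r_i(S),\qquad
\text{value}=\E\sum_{i=1}^{k(S)}g\bigl(\rho_i(S),r_i(S)\bigr).
\end{equation}
We let $\LG(R)$ be the supremum of the value over embeddings and rates of cost at most $R$. Restricting $S$ to be constant gives $\GB(R)$. This is the bound of Painsky and Tishby, optimized over all dimensions and all randomized maps. (Unequal dimensions are covered by padding with independent noise.)

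\begin{lemma}\label{lem:valid}
For every $R\ge0$ we have $\GB(R)\le\LG(R)\le\IB(R)$. In addition, every cluster satisfies $\sum_i g(\rho_i(s),\infty)\le I(X;Y|S=s)$.
\end{lemma}

\begin{proof}
The first inequality holds by definition. For the second, we apply the argument of \citet{painsky2018} in each cluster. Rotate $U$ and $V$ so that their cross-covariance is diagonal with entries $\rho_i(s)$. Set
\[
T_i=\sqrt{1-e^{-2r_i}}\,U_i+e^{-r_i}\zeta_i,
\]
with independent standard normal $\zeta_i$. Then $I(T;X|S=s)\le I(T;U|S=s)=\sum_ir_i$.

Given $S=s$, the $V_i$ are independent and standard normal. The best linear estimate of $V_i$ from $T_i$ has mean square error $e^{-2g(\rho_i,r_i)}$. Since the normal law maximizes entropy for a given variance,
\[
I(X;Y|S=s)\ge I(T;Y|S=s)\ge I(T;V|S=s)\ge\sum_iI(T_i;V_i|S=s)\ge\sum_ig(\rho_i,r_i).
\]
By the chain rule, $I(S,T;X)$ is at most the cost and $I(S,T;Y)$ is at least the value. Letting $r_i\to\infty$ in the last display gives the final claim.
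\end{proof}

\section{The general case}\label{sec:general}

We begin with an arbitrary representation, replace it by a discrete one, and convert the latter into a local Gaussian embedding. By a \emph{discrete representation} we mean a countably valued $W$ with $W-X-Y$ and $H(W)<\infty$. Its information density is $\imath(w;y)=\log\bigl(P(w|y)/P(w)\bigr)$.

\subsection{Discrete representations}

The strong functional representation lemma \citep[Theorem~1 and Equation~(1)]{li2018} states the following. If $I(T;X)<\infty$, then $T$ can be realized as $\Psi(X,\Xi)$, where $\Xi$ is independent of $X$ and
\[
H(T|\Xi)\le I(T;X)+\log_2\bigl(1+I(T;X)\bigr)+4
\]
when all quantities are measured in bits. We remove $\Xi$ as in the proof of Theorem~2 of that paper.

\begin{lemma}\label{lem:discrete}
If $T-X-Y$ and $I(T;X)\le R$, then there is a discrete representation $W$ with $H(W)\le R+\log(1+R)+5$ and $I(W;Y)\ge I(T;Y)$.
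\end{lemma}

\begin{proof}
Take $\Xi$ independent of $(X,Y)$, so that $I(T;Y|\Xi)=I(T,\Xi;Y)\ge I(T;Y)$. The point $(H(T|\Xi),I(T;Y|\Xi))$ is an average of the points $\bigl(H(\Psi(X,\xi)),I(\Psi(X,\xi);Y)\bigr)$. By Carath\'eodory's theorem it is a convex combination of three of them. Draw one of the three values of $\xi$ with these weights, and let $W$ consist of its index and $\Psi(X,\xi)$. The index adds at most $\log3$ to the entropy. Converting to nats gives the claim.
\end{proof}

\subsection{From a representation to a local embedding}

Fix $L\ge3$. A non-negative integer valued function $b=b(X,W)$ is an \emph{$L$-reliable level} for $W$ if
\begin{equation}\label{eq:reliable}
P\bigl(\imath(W;Y)<b\,\big|\,X,W\bigr)\le e^{-5L}\qquad\text{almost surely on }\{b>0\}.
\end{equation}
Thus $b$ is an amount of information which the holder of $X$ knows is very likely to reach $Y$. Nearly all of it can be expressed by second moments.

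\begin{proposition}\label{prop:hash}
Let $b$ be an $L$-reliable level for a discrete representation $W$, with $\beta=\E b<\infty$. Let $h\ge1$ and $\eta=2+\log(2+H(W)/h)+\log(1+\beta)$. Then
\[
\LG\bigl(H(W)+h+\eta+5L+1\bigr)\ \ge\ \Bigl(1-\frac6L\Bigr)\beta-\eta-17L .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: slicing.} Put $a(w)=\lceil h^{-1}\log(1/P(w))\rceil$. Using independent randomness, split each outcome $w$ into $\lceil P(w)e^{ha(w)}\rceil$ equally likely parts, and call the result $\tilde W$. Splitting does not change the information density. Each part $\tilde w$ inherits the value of $a$ and satisfies
\begin{equation}\label{eq:flat}
\tfrac12e^{-ha}\le P(\tilde w)\le e^{-ha}.
\end{equation}
Call $\tau=(a,b)$ the \emph{type}. We have $h\,\E a\le H(W)+h$. A non-negative integer variable of mean $m$ has entropy at most $1+\log(1+m)$, so $H(\tau)\le\eta$. Also $b\le ha$ almost surely, by \eqref{eq:reliable} and the inequality $\imath(w;y)\le\log(1/P(w))$. For each type of positive probability, set
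\[
m_\tau=\bigl\lceil e^{ha-b+5L}\bigr\rceil\le2e^{ha-b+5L},\qquad
k_\tau=\left\lfloor\frac{b-\log(1/P(\tau))-15L}{L+3}\right\rfloor_+ .
\]

\emph{Step 2: hashing.} Let $\delta=e^{-L}$, and let $\pi$ be the law of $\lfloor \zeta/\delta\rfloor$ for a standard normal $\zeta$. For $j\ge0$ we have $\pi(j)=\pi(-j-1)\le0.4\,\delta e^{-\delta^2j^2/2}$. Comparing the sum with an integral gives
\begin{equation}\label{eq:renyi}
\Bigl(\sum_j\sqrt{\pi(j)}\Bigr)^2\le1.6\,\delta\,(1+1.8/\delta)^2\le e^{L+3}.
\end{equation}
Fix a type and abbreviate $m=m_\tau$, $k=k_\tau$. Independently for each $\tilde w$, draw a bin $B(\tilde w)$ uniformly from $\{1,\dots,m\}$ and an independent key $K(\tilde w)\sim\pi^{\otimes k}$. Each type has its own tables $B$ and $K$. The cluster label is
\[
S=(\tau,B(\tilde W)).
\]
If $k=0$, fix the tables arbitrarily. Now suppose that $k\ge1$, so that $b>0$, and condition on $\tau$.

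Given $y$, list the outcomes $\tilde w$ which have the given value of $a$ and satisfy $\imath(\tilde w;y)\ge b$. By \eqref{eq:flat}, each has $P(\tilde w|y)\ge\frac12e^{b-ha}$ under the original law. The list therefore has at most $2e^{ha-b}$ entries. If exactly one entry lies in the observed bin, let $\hat K$ be its key; otherwise let $\hat K=0$. The true outcome is missing from the list with probability at most $e^{-5L}$. Another entry shares its bin with probability at most $2e^{-5L}$. Hence $\varepsilon_\tau=P(\hat K\ne K(\tilde W)|\tau)$ has mean at most $3e^{-5L}$ over the tables.

Let $t_\tau$ be the total variation distance between the conditional law of $(B(\tilde W),K(\tilde W))$ and $\mathrm{Unif}\otimes\pi^{\otimes k}$. By \eqref{eq:flat}, $P(\tilde w|\tau)\le e^{-ha}/P(\tau)$. Over the tables, the probability of a given bin together with a given key $j$ thus has mean $\pi^{\otimes k}(j)/m$ and variance at most $e^{-ha}\pi^{\otimes k}(j)/(mP(\tau))$. We sum the standard deviations and use \eqref{eq:renyi}:
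\[
\E\,t_\tau\le\frac12\Bigl(\frac{m\,e^{-ha}\,e^{k(L+3)}}{P(\tau)}\Bigr)^{1/2}\le e^{-5L}.
\]
We may therefore fix tables for which $\varepsilon_\tau+2t_\tau\le5e^{-5L}$.

\emph{Step 3: exact Gaussianization.} For a cluster $s$ of this type, let $\varepsilon_s=P(\hat K\neq K(\tilde W)|S=s)$. Let $t_s$ be the total variation distance between $\pi^{\otimes k}$ and the law of $K(\tilde W)$ given $S=s$. The triangle inequality gives $\E[t_S|\tau]\le2t_\tau$. Call $s$ \emph{good} if $\varepsilon_s+t_s\le5e^{-4L}$. By Markov's inequality, $S$ is good with conditional probability at least $1-e^{-L}$.

In every cluster, a maximal coupling gives a randomized map from $K(\tilde W)$ to a variable $K'$ whose conditional law is exactly $\pi^{\otimes k}$. It changes the key with probability $t_s$. In the same way, map $\hat K$ to $\hat K'\sim\pi^{\otimes k}$, changing it with probability at most $\varepsilon_s+t_s$. In a good cluster,
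\[
P(K'\ne\hat K'|S=s)\le2(\varepsilon_s+t_s)\le10e^{-4L}.
\]
Draw $U$ from the standard normal law on $\R^k$ conditioned on $\lfloor U_i/\delta\rfloor=K_i'$ for all $i$. Draw $V$ from $\hat K'$ in the same manner. Then $(S,U)$ is generated from $X$, the vector $V$ is generated from $(Y,S)$, and both vectors are exactly standard normal given $S$.

\emph{Step 4: value and cost.} Work in a good cluster. When the keys agree, $|U_i-V_i|\le\delta$. Also $\E(U_i-V_i)^4\le48$, because both variables are standard normal. By the Cauchy--Schwarz inequality,
\[
\E(U_i-V_i)^2\le e^{-2L}+\sqrt{480}\,e^{-2L}\le23e^{-2L}.
\]
The singular values of a square matrix sum to at least its trace, so
\[
\sum_i(1-\rho_i^2)\le2\sum_i(1-\rho_i)\le\E|U-V|^2\le23ke^{-2L}.
\]
Choose $r_i=L$ in all clusters. By Jensen's inequality, a good cluster has
\[
\sum_ig(\rho_i,L)\ge-\tfrac k2\log\bigl(24e^{-2L}\bigr)\ge k(L-2).
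\]
The definition of $k_\tau$ and $L\ge3$ give $(L+3)\,\E k_\tau\ge\beta-\eta-17L$. The value is at least $(1-e^{-L})(L-2)\,\E k_\tau$, and $(1-e^{-L})(L-2)/(L+3)$ lies between $1-6/L$ and $1$. This yields the stated value. Finally, $Lk_\tau\le b$, so the cost is at most
\[
H(\tau)+\E\log m_\tau+\beta\le\eta+H(W)+h+5L+\log2. \qedhere
\]
\end{proof}

\subsection{Attaining the IB curve on blocks}

Let $\LG_n$ denote the local Gaussian bound for $n$ independent copies of $(X,Y)$.

\begin{theorem}\label{thm:blocks}
For every joint distribution and every $0\le R<\infty$,
\[
\frac1n\LG_n(nR)\le\IB(R)\quad\text{for all }n,\qquad\text{and}\qquad\lim_{n\to\infty}\frac1n\LG_n(nR)=\IB(R).
\]
\end{theorem}

\begin{proof}
The inequality follows from Lemma~\ref{lem:valid} and the tensorization of the IB curve. For the limit we may assume that $\IB(R)>0$. Take $T$ with $I(T;X)<R$, a number $0<v<I(T;Y)$, and $L\ge3$. For large $\ell$, Lemma~\ref{lem:discrete} applied to $\ell$ copies of $T$ gives a discrete representation $W_0$ of $X^\ell$ with $H(W_0)<\ell R$ and $I(W_0;Y^\ell)>\ell v$.

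Let $W$ consist of copies of $W_0$ on $\lfloor n/\ell\rfloor$ disjoint sub-blocks. Its information density is a sum of i.i.d.\ integrable terms, so $P(\imath(W;Y^n)<nv)\to0$. Put $b=\lfloor nv\rfloor$ if the conditional probability of this event given $(X^n,W)$ is at most $e^{-5L}$, and $b=0$ otherwise. This level is $L$-reliable, and $\E b/n\to v$ by Markov's inequality.

Apply Proposition~\ref{prop:hash} with $h=1$. Since $\eta=O(\log n)$, the cost is below $nR$ for large $n$, and $\liminf_n\LG_n(nR)/n\ge(1-6/L)v$. By \eqref{eq:concave}, $v$ can be taken arbitrarily close to $\IB(R)$. Letting $L\to\infty$ completes the proof.
\end{proof}

\subsection{Illustrative example}\label{sec:erasure}

Without blocks, some assumption on the distribution is necessary. Let $X$ be uniform on $N$ points, and let $Y$ equal $X$ or an erasure symbol, each with probability $1/2$. Then $I(X;Y)=\frac12\log N$.

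Work in any cluster of any embedding, and put $v_x=\E[V|Y=x]$. Then $\E[UV^\top]=\frac12\E[Uv_X^\top]$ and $\E[v_Xv_X^\top]\preceq2\,\mathrm{Id}$, so $\rho_i^2\le1/2$. Every law $Q$ satisfies
\begin{equation}\label{eq:mean}
|\text{mean of }Q|^2\le2D(Q\|\gamma).
\end{equation}
Hence $|v_x|^2\le2\log(1/P(Y=x))$, and Bessel's inequality gives $\sum_i\rho_i^2\le\frac14\E|v_X|^2\le\frac12\log(2N)$. Since $g(\rho,\infty)\le\rho^2\log2$ for $\rho^2\le1/2$, we obtain $\LG(R)\le0.35\log(2N)$ at every rate. A constant fraction of the information is lost, because the holder of $X$ cannot predict how much of it will reach $Y$.

\section{The Gaussian noise case}\label{sec:gauss}

We now show that Gaussian noise excludes this behavior, whatever the signal. In Proposition~\ref{prop:hash}, Gaussianization loses about $I(X;Y)/L$. We shall see that reliability loses about $\sqrt{L\,I(X;Y)}$. The two losses balance at $L\approx I(X;Y)^{1/3}$.

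\subsection{A criterion for the entire curve}

\begin{lemma}\label{lem:criterion}
Let $\max\{27,I(X;Y)\}\le J<\infty$, $L=J^{1/3}$ and $c\ge0$. Suppose that every discrete representation $W$ has an $L$-reliable level with $I(W;Y)-cJ^{2/3}\le\E b\le J$. Then $\IB(R)-\LG(R)\le(c+C)J^{2/3}$ for all $R\ge0$.
\end{lemma}

\begin{proof}
Fix $R_0\ge0$. Lemma~\ref{lem:discrete} gives $W$ with $I(W;Y)\ge\IB(R_0)-1$ and
\[
H(W)\le R_0+\log(1+R_0)+5\le R_0+R_0/J+\log J+5.
\]
Take $h=1+R_0/J$. Then $H(W)/h\le2J+5$, so $\eta\le CL$. Proposition~\ref{prop:hash} yields
\[
\LG\bigl((1+2/J)R_0+C_1L\bigr)\ge\IB(R_0)-(c+C)J^{2/3}.
\]
If $R\ge C_1L$, choose $R_0=(R-C_1L)/(1+2/J)$. By \eqref{eq:concave} and $\IB\le J$,
\[
\IB(R_0)\ge\IB(R-C_1L)-2\ge\IB(R)-C_1L-2.
\]
If $R<C_1L$, then $\IB(R)\le C_1L$ and the claim is immediate.
\end{proof}

\subsection{Dimension-free concentration}

We use the following consequence of the inequality of \citet{ehrhard1983}; see \citet[Section~2]{valettas2019}. If $F:\R^d\to\R$ is convex and $Z$ is standard normal in $\R^d$, then $F(Z)$ has the law of $q(\zeta)$, where $\zeta\sim N(0,1)$ and $q:\R\to\R$ is convex and non-decreasing.

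\begin{lemma}\label{lem:conc}
Let $F:\R^d\to\R$ be convex with $\E e^{F(Z)}=1$, and put $M=-\E F(Z)$. Then $0\le M<\infty$, and for $t\ge1$,
\[
P\bigl(|F(Z)+M|>3t\sqrt M+8t^2\bigr)\le e^{-t^2/2}.
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $M\ge0$, and $M<\infty$ because $F$ has an affine minorant. Let $\sigma\ge0$ be a subgradient of $q$ at a point $s$. Then
\[
1=\E e^{q(\zeta)}\ge\E e^{q(s)+\sigma(\zeta-s)}=e^{q(s)-\sigma s+\sigma^2/2}.
\]
Taking $s=0$ shows that $m=-q(0)$ is non-negative. For $s\ge0$ we have $q(s)\ge-m$, so $\sigma^2-2\sigma s\le2m$ and $\sigma\le2s+\sqrt{2m}$. For $s<0$, convexity gives $\sigma\le\sqrt{2m}$. Integrating,
\[
|q(s)+m|\le\sqrt{2m}\,|s|+s^2\qquad(s\in\R).
\]
Taking expectations gives $|M-m|\le\sqrt{2m}+1$, which implies $\sqrt m\le\sqrt M+2$. For $|s|\le t$ we conclude that
\[
|q(s)+M|\le\sqrt{2m}\,(t+1)+t^2+1\le3t\sqrt M+8t^2.
\]
Finally, $P(|\zeta|>t)\le e^{-t^2/2}$.
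\end{proof}

\subsection{The main result}

\begin{theorem}\label{thm:gauss}
There is a universal constant $C$ with the following property. Let $X$ have any distribution, let $f$ be any measurable map into $\R^d$, and let $Y=f(X)+Z$, where $Z$ is a non-degenerate Gaussian vector independent of $X$. If $I(X;Y)<\infty$, then for all $R\ge0$,
\[
\IB(R)-C\bigl(1+I(X;Y)\bigr)^{2/3}\ \le\ \LG(R)\ \le\ \IB(R).
\]
\end{theorem}

\begin{proof}
Both curves are invariant under invertible affine maps of $Y$, so we may take $Z$ standard normal. Let $J=27+I(X;Y)$ and $L=J^{1/3}$. Let $W$ be a discrete representation, and write $p(y)$ and $p(y|w)$ for the density and the conditional density of $Y$. For fixed $(x,w)$, define
\[
F_1(z)=\log\frac{p(f(x)+z)}{\gamma(z)},\qquad F_2(z)=\log\frac{p(f(x)+z\,|\,w)}{\gamma(z)}.
\]
Each is the logarithm of a mixture of the functions $z\mapsto\exp(\langle u,z\rangle-|u|^2/2)$. Hence each is finite and convex, with $\E e^{F_j(Z)}=1$. The numbers $M_j=-\E F_j(Z)$ are
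\[
M_1=D(P_{Y|X=x}\|P_Y),\qquad M_2=D(P_{Y|X=x}\|P_{Y|W=w}).
\]
Their averages over $(X,W)$ are $I(X;Y)$ and $I(X;Y|W)=I(X;Y)-I(W;Y)$.

Given $(X,W)$, the vector $Z$ is standard normal and $\imath(W;Y)=F_2(Z)-F_1(Z)$. Put $t=\sqrt{12L}$ and
\[
b=\Bigl\lfloor M_1-M_2-3t\bigl(\sqrt{M_1}+\sqrt{M_2}\bigr)-16t^2\Bigr\rfloor_+ .
\]
By Lemma~\ref{lem:conc}, the probability in \eqref{eq:reliable} is at most $2e^{-6L}\le e^{-5L}$ whenever $b>0$. So $b$ is $L$-reliable. Moreover $\E b\le\E M_1\le J$, and Jensen's inequality gives
\[
\E b\ge I(W;Y)-6t\sqrt J-16t^2-1\ge I(W;Y)-CJ^{2/3}.
\]
Lemmas~\ref{lem:criterion} and~\ref{lem:valid} complete the proof.
\end{proof}

The same criterion covers discrete noise, although the estimate then depends on the dimension.

\begin{corollary}\label{cor:discrete}
Suppose that $Y=(Y_1,\dots,Y_d)$ has finitely valued coordinates which are conditionally independent given $X$. Suppose also that $P(Y_j=y|X=x)\ge\alpha$ for all $j,x,y$, where $0<\alpha\le1/2$. Then $\IB(R)-\LG(R)\le C\,(d\log^2(1/\alpha))^{2/3}$ for all $R$. In particular, for a finite source with full support, the error in Theorem~\ref{thm:blocks} is $O(n^{-1/3})$, uniformly in $R$.
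\end{corollary}

\begin{proof}
Let $J=27+2d\log^2(1/\alpha)$ and $L=J^{1/3}$. Both $I(X;Y)$ and $\imath(w;y)$ are at most $d\log(1/\alpha)\le J$. Changing one coordinate of $y$ changes each of $\log P(y)$ and $\log P(y|w)$ by at most $\log(1/\alpha)$. The bounded differences inequality \citep{mcdiarmid1989} says that a function of $d$ independent variables, with differences at most $c$, falls $u$ below its mean with probability at most $e^{-2u^2/(dc^2)}$. Hence
\[
b=\bigl\lfloor\E[\imath(W;Y)|X,W]-\log(1/\alpha)\sqrt{10dL}\bigr\rfloor_+
\]
is $L$-reliable, and $I(W;Y)-\sqrt{5JL}-1\le\E b\le J$. Now apply Lemma~\ref{lem:criterion}.
\end{proof}

\section{Optimality of the exponent}\label{sec:sharp}

One family of models shows both that localization is needed and that Theorem~\ref{thm:gauss} is sharp. Let $X$ be uniform on $\{1,\dots,N\}$, let $e_1,\dots,e_N$ be the standard basis of $\R^N$, and let
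\begin{equation}\label{eq:model}
Y=\mu e_X+Z,\qquad A=\tfrac14\log N,\qquad\mu=\sqrt{2A},
\end{equation}
where $Z$ is standard normal. Given $X=x$, the density of $Y$ with respect to $\gamma$ is $\lambda_x(y)=e^{\mu y_x-A}$, and $D(P_{Y|X=x}\|\gamma)=A$. Since $D(P_Y\|\gamma)\le\chi^2(P_Y\|\gamma)=(e^{2A}-1)/N$, we have
\begin{equation}\label{eq:IA}
A-e^{-2A}\le I(X;Y)=\IB(4A)\le A.
\end{equation}

We need two lemmas. The first says that the IB curve has an approximate corner at $R=4A$. The GIB curve is smooth, so this will limit the number of dimensions an efficient embedding can use. The second says that a very high correlation is possible only in a cluster which gives up information.

\begin{lemma}\label{lem:corner}
In the model \eqref{eq:model}, $\IB(R)\le R/4+\mu+1$ for all $R$.
\end{lemma}

\begin{proof}
Let $Q_T$ be the law of $X$ given $T$. Then $I(T;Y)\le\E D(P_{Y|T}\|\gamma)=\E\log\sum_xQ_T(x)\lambda_x(Y)$. Apply Jensen's inequality to the coordinates of $Z$ other than $Z_X$:
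\[
I(T;Y)\le\E\log\bigl(1+Q_T(X)e^{A+\mu Z_X}\bigr)\le\log2+\mu+\E\bigl(A+\log Q_T(X)\bigr)_+ .
\]
As $\log Q_T(X)\le0$, we have $A+\log Q_T(X)\le\frac14\log(NQ_T(X))$. The variable $\log(NQ_T(X))$ has mean $I(T;X)$. Its negative part has mean at most $1/e$, because $u\log(1/u)\le1/e$. The claim follows.
\end{proof}

\begin{lemma}\label{lem:margin}
In the model \eqref{eq:model}, put $L=A^{1/3}$. For all sufficiently large $N$, the following holds for every local Gaussian embedding. If a cluster $s$ has $1-\rho_i(s)^2\le e^{-2L}$ for some $i$, then
\[
I(X;Y|S=s)\le A-A^{2/3}/\sqrt2+1.
\]
\end{lemma}

\begin{proof}
Condition on $S=s$ throughout. This changes the law of $X$ to some $Q$ and leaves the channel unchanged. Let $t=\sqrt L$ and $\mathcal B=\{x:Q(x)\le e^{-A+t\mu}\}$.

Suppose first that $Q(\mathcal B)\le1/2$. Comparing with the reference law $\nu=(\gamma+P_{Y|S=s})/2$, we get
\begin{align*}
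I(X;Y|S=s)&\le\sum_xQ(x)D(P_{Y|X=x}\|\nu)\\
&\le\log2+\sum_xQ(x)\min\{A,\log(1/Q(x))\}\le\log2+A-t\mu/2 .
\end{align*}
Since $t\mu=\sqrt2A^{2/3}$, this is the claim.

It remains to exclude $Q(\mathcal B)>1/2$. In that case let $U_i,V_i$ be the canonical pair in the hypothesis. Given $X\in\mathcal B$, the density of $U_i$ is at most twice the standard normal density, and hence below $1$. Its lower and upper terciles therefore satisfy $u_+-u_-\ge1/3$. For $x\in\mathcal B$ put
\[
Q_-(x)=P(X=x,\,U_i\le u_-),\qquad Q_+(x)=P(X=x,\,U_i\ge u_+).
\]
Each of $Q_\pm$ has total mass at least $1/6$. Define
\[
f_\pm(y)=\sum_{x\in\mathcal B}Q_\pm(x)\,\lambda_x(y)\,\mathbf 1\{y_x\le\mu-t-1\}.
\]
These are lower bounds for the densities, with respect to $\gamma$, of the measures $P(U_i\ge u_+,Y\in\cdot\,)$ and $P(U_i\le u_-,Y\in\cdot\,)$.

Under $\gamma$, the summands of $f_\pm$ are independent and lie in $[0,e^{-\mu}]$. The mean of $f_\pm$ is at least $\theta/6$, where
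\[
\theta=P(\zeta\le-t-1)=e^{-(1/2+o(1))L}.
\]
Its variance is at most $e^{-\mu}$ times its mean. Chebyshev's inequality gives $\gamma(f_\pm<\theta/12)\le24e^{-\mu}/\theta$. This is below $1/4$ for large $N$, since $\mu=\sqrt2L^{3/2}$. Hence $\int\min\{f_+,f_-\}\,d\gamma\ge\theta/24$.

Every real number is at distance at least $1/6$ from one of the sets $(-\infty,u_-]$ and $[u_+,\infty)$. Every estimate of $U_i$ from $Y$ thus has mean square error at least $\theta/864$. The estimate $\rho_iV_i$ is a randomized function of $Y$, and its error is $1-\rho_i^2\le e^{-2L}$. For large $N$ this is a contradiction.
\end{proof}

\begin{theorem}\label{thm:sharp}
In the model \eqref{eq:model}, for all sufficiently large $N$:
\begin{enumerate}
\item $\GB(R)\le8Ae^{-A}$ for every $R$. The same bound holds, per sample, on blocks of any length.
\item $\IB(4A)-\LG(4A)\ge A^{2/3}/70$.
\end{enumerate}
Consequently, over Gaussian noise models with $I(X;Y)\le I$ and over all rates, the largest gap to the IB curve is $I-o(1)$ for $\GB$ and $\Theta(I^{2/3})$ for $\LG$, as $I\to\infty$.
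\end{theorem}

\begin{proof}
\emph{Part 1.} The stochastic matrix $\E[P(x'|Y)\,|\,X=x]$ is invariant under relabeling of the $N$ points. It therefore acts on centered functions as a scalar, which is the squared maximal correlation of $X$ and $Y$. This scalar is at most the common diagonal entry. By the Cauchy--Schwarz inequality, that entry is
\[
\frac1N\sum_x\int\lambda_x(y)P(x|y)\,d\gamma\le e^{A}\Bigl(\frac1N\int\sum_xP(x|y)^2\,d\gamma\Bigr)^{1/2}\le e^{A}N^{-1/2}=e^{-A}.
\]
For an embedding with constant $S$, written in canonical coordinates, it follows that
\[
\rho_i^2\le\E\bigl(\E[U_i|Y]\bigr)^2\le e^{-A}\,\E\bigl(\E[U_i|X]\bigr)^2\le e^{-A}.
\]
By \eqref{eq:mean}, $\E|\E[U|X]|^2\le2I(U;X)\le8A$. Thus $\sum_i\rho_i^2\le8Ae^{-A}$, and $g(\rho,r)\le\rho^2$ whenever $\rho^2\le1/2$. On $n$ copies the maximal correlation is unchanged \citep{witsenhausen1975} and the entropy is multiplied by $n$, so the same proof applies.

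\emph{Part 2.} Take any embedding and rates of cost at most $4A$, and write their value as $A-\Delta$. By Lemma~\ref{lem:valid}, every cluster satisfies
\begin{equation}\label{eq:cap}
\sum_ig(\rho_i(s),\infty)\le I(X;Y|S=s)\le A .
\end{equation}
In particular $\rho_i(s)<1$. Define
\[
u(\rho,r)=g(\rho,\infty)-g(\rho,r)=\tfrac12\log\Bigl(1+\frac{\rho^2e^{-2r}}{1-\rho^2}\Bigr).
\]
Then \eqref{eq:cap} gives $\E\sum_iu(\rho_i,r_i)\le\Delta$.

Now lower each rate $r_i$ by $\min\{r_i,1\}$. This saves $\kappa=\E\sum_i\min\{r_i,1\}$ in cost. It multiplies each $u(\rho_i,r_i)$ by at most $e^2<8$, so the new value is at least $A-8\Delta$. By Lemmas~\ref{lem:valid} and~\ref{lem:corner}, $A-8\Delta\le(4A-\kappa)/4+\mu+1$. That is,
\begin{equation}\label{eq:kappa}
\kappa\le32\Delta+4\mu+4 .
\end{equation}

Let $L=A^{1/3}$, and call a cluster \emph{precise} if it satisfies the hypothesis of Lemma~\ref{lem:margin}. If $S$ is precise with probability at least $1/2$, then that lemma and \eqref{eq:cap} give $\Delta\ge A^{2/3}/(2\sqrt2)-1$.

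Otherwise, the precise clusters contribute at most $A/2$ to the value. In every other cluster,
\[
g(\rho_i,r_i)\le\min\{r_i,L\}\le L\min\{r_i,1\}.
\]
Together with \eqref{eq:kappa}, this gives
\[
A-\Delta\le A/2+L(32\Delta+4\mu+4).
\]
Since $L\mu=o(A)$, we get $\Delta\ge(1/64-o(1))A^{2/3}$. The estimates in both cases are uniform over embeddings, so \eqref{eq:IA} proves Part 2.

For the last assertion, take $N=\lfloor e^{4I}\rfloor$ and combine the two parts with \eqref{eq:IA} and Theorem~\ref{thm:gauss}.
\end{proof}

\section{Discussion and conclusion}

Non-linear canonical correlations limit what one Gaussian embedding can capture. Conditioning on a cluster label changes these correlations, and it can raise them from nearly zero to nearly one. Even after the label is paid for, the Gaussian formula recovers the whole IB curve on long blocks. Under Gaussian noise it does so for a single copy, up to an error of order $(1+I(X;Y))^{2/3}$, and this order is optimal in the worst case.

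These results concern the best embedding for a known distribution. Any given embedding yields a valid bound through \eqref{eq:costvalue}, but our construction starts from a nearly optimal representation and may use exponentially many clusters. It is not an efficient algorithm. The error in Theorem~\ref{thm:gauss} is additive, so it is informative where $\IB(R)$ is large compared with $(1+I(X;Y))^{2/3}$. We do not know whether $I(X;Y)$ can be replaced there by $\IB(R)$, or whether the rate $n^{-1/3}$ of Corollary~\ref{cor:discrete} is optimal for a fixed finite source.

\end{document}
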